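# A Nearly Instance-Optimal Method for Proving Infeasibility in Analytic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine, up to a factor of order $\log\log(1/\delta)$, how many evaluations are needed to prove that a given analytic optimization problem is infeasible, where $\delta$ is its smallest constraint violation. The variables range over a compact set, and the functions are black boxes with a known bound on a complex polydisc. The answer is expressed through the Monge–Ampère capacities of the sets of nearly feasible points. No regularity condition is assumed. The upper bound is attained by a simple interpolation method without a feasibility tolerance, run in exact arithmetic with globally solved subproblems. The lower bound holds for each individual problem that satisfies the known bound with a factor of two to spare. It applies to every correct deterministic algorithm using derivatives of bounded order, even one designed for that problem. The doubly logarithmic factor cannot be avoided. For an analytic one-parameter family of infeasible problems with a feasible limit, $O(\log\log(1/\delta))$ evaluations suffice if the limiting feasible set is finite. If that set has dimension $d\ge1$, the optimal cost is $\Theta(\log^d(1/\delta))$. Analogous results hold for certified global minimization.

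**Keywords** Nonlinear optimization · Infeasibility detection · Evaluation complexity · Instance optimality · Monge–Ampère capacity

## 1 Introduction

A solver that is applied to many related problems, as in a parametric study or a branch-and-bound search, will meet infeasible ones. Some of them will be infeasible by a very small margin. One would like to recognize them quickly and, before discarding them, to be sure that they have no feasible point. This raises two questions. What makes a given problem expensive to reject? Can one method be nearly as fast as possible on every problem?

Most work on rapid infeasibility detection concerns convergence to a stationary point of the constraint violation. Fast local convergence was proved for sequential quadratic programming by Byrd et al. [1] and Burke et al. [2], for an augmented Lagrangian method by Armand and Tran [3], and for an interior point method by Dai et al. [4]. These results need second-order conditions. The result of [3] also needs the violation at the limit point to exceed a preset tolerance, and its authors ask whether detection can be rapid whatever the size of this violation. We study their question for a stronger form of detection. A stationary point does not show that a nonconvex problem is infeasible, and we require a proof.

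Proofs of infeasibility belong to global optimization. Birgin et al. [5] obtain them from an augmented Lagrangian method with globally solved subproblems. The effect of nearly feasible and nearly optimal points on branch-and-bound is analyzed by Kannan and Barton [6]. For Lipschitz functions, the cost of certifying a minimum is described, problem by problem, by an integral of a negative power of the optimality gap; see Hansen et al. [7] and Bachoc et al. [8]. For smoother black boxes, kernel methods have worst-case guarantees [9,10], including for the declaration of infeasibility [10], and nearly exponential rates at a nondegenerate minimizer [11]. We are not aware of a counterpart of [7,8] for analytic functions of several variables.

This paper provides one. Let $\delta>0$ be the smallest violation of an infeasible problem. Let $E_t$ be the complex $e^{-t}$-neighborhood of the set of points whose violation is at most $e^{-t}$. Up to additive and multiplicative constants, we prove that

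$$
\sup_{t\ge1}\,t^n\operatorname{cap}(E_t)\ \lesssim\ N,
\qquad
N_1\ \lesssim\sum_{t=1,2,4,\dots}t^n\operatorname{cap}(E_t).
$$

Here $\operatorname{cap}$ is the Monge–Ampère capacity, $N$ is the number of evaluations made on this problem by any correct deterministic algorithm, and $N_1$ is the number made by Algorithm 1 below. The sum has $O(\log\log(1/\delta))$ nonzero terms. Algorithm 1 is therefore within this factor of every competitor, and we show that no algorithm achieves a smaller order. The functions must have a known bound on a complex polydisc, and the lower bound needs this bound to hold with a factor of two to spare. The constants depend only on the dimension, the search region and the order of the derivatives available to the competitor. Only evaluations are counted.

Algorithm 1 itself is not new in principle. It is a noise-free form of the optimistic rule of [9,10], and counting its iterates as an independent sequence follows Russo and Van Roy [12]. Our contribution is the pair of estimates above.

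The link between capacity and the approximation of holomorphic functions goes back to a problem of Kolmogorov, solved through the work of Zakharyuta, Nivoche and Poletsky; see [13,14]. Those results are asymptotic for a fixed compact set. Our sets change with the accuracy and usually shrink to a set of zero capacity, so we need estimates that are uniform over all sets. They are given in Lemmas 4.1 and 5.1. The first uses a Fekete-type selection of points. The second uses $L^2$ estimates with logarithmic poles, in the manner of Bombieri [15] and Demailly [16].

Section 2 collects notation and classical results, and Sect. 3 describes the algorithm. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 evaluates them when the margin tends to zero. Section 7 concludes.

## 2 Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\mathbb B$ is the closed Euclidean unit ball of $\mathbb C^n$. We set $\Delta=\{z\in\mathbb C^n:\|z\|_\infty<1\}$. The cardinality of a finite set $S$ is $|S|$. A holomorphic function is called *real* if it takes real values at real points. It is *$r$-flat* on $S$ if it vanishes on $S$ together with its derivatives up to order $r$. For $\delta>0$ we write

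$$\ell(\delta)=\log_2(2+|\ln\delta|).$$

We abbreviate plurisubharmonic as psh. Convex functions are psh, and so is $\ln\|h\|$ for a holomorphic map $h$. Finite sums and maxima of psh functions are psh. A locally bounded psh function $w$ defines a positive measure $(dd^cw)^n$, which depends locally on $w$ and is homogeneous of degree $n$ in $w$ [17,18]. We normalize it so that, for $w(z)=\max\{\ln\|z-x\|,\ln\rho\}$, it is a probability measure on the sphere $\|z-x\|=\rho$.

The Monge–Ampère capacity of a Borel set $E\subset2\Delta$ is

$$
\operatorname{cap}(E)=\sup\Big\{\int_E(dd^cw)^n:\ w\text{ psh on }2\Delta,\ -1\le w\le0\Big\}.
$$

We use four classical results.

**(F1)** The capacity is monotone, subadditive and finite on compact subsets of $2\Delta$. For $x\in\Delta$ and $\rho\in\,]0,1[$, we have $\operatorname{cap}(x+\rho\mathbb B)\le(\ln(1/\rho))^{-n}$ [17,18].

**(F2)** If $u$ and $w$ are bounded and psh on $2\Delta$, and $\liminf(u-w)\ge0$ at the boundary, then $\int_{\{u<w\}}(dd^cw)^n\le\int_{\{u<w\}}(dd^cu)^n$ [17].

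**(F3)** Every finite nonempty set $S\subset2\Delta$ has a Green function $G_S\le0$. It is psh on $2\Delta$, continuous outside $S$, and tends to zero at the boundary. The difference $G_S(z)-\ln\|z-s\|$ is bounded near each $s\in S$, and $(dd^cG_S)^n$ is the sum of the Dirac masses at the points of $S$ [19].

**(F4)** There is a constant $C_n$ with the following property. If $\varphi$ is psh on $2\Delta$ and $\varphi(z)>-\infty$, then some holomorphic function $g$ on $2\Delta$ satisfies $g(z)=e^{\varphi(z)}$ and $\int_{2\Delta}|g|^2e^{-2\varphi}\le C_n$. This is the Ohsawa–Takegoshi theorem [20] for a single point; see [16].

We recall the proof of a standard consequence.

**Lemma 2.1** *For all $\tau>0$, we have $\operatorname{cap}(\{G_S<-\tau\})\le|S|/\tau^n$.*

*Proof* The function $u=\max\{G_S/\tau,-2\}$ equals $G_S/\tau$ outside a compact set. By Stokes' theorem, $(dd^cu)^n$ has total mass $|S|/\tau^n$. If $w$ is psh and $-1\le w\le0$, then $\{G_S<-\tau\}\subset\{u<w\}$, and (F2) gives the result. □

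## 3 Algorithm

We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad c(x)\in M,\ \ x\in X, \tag{P}
$$

where $X\subset\,]-1,1[^n$ is compact, $M\subset\mathbb R^m$ is closed, and both sets are nonempty and known. Equality constraints correspond to $M=\{0\}$. Inequality, conic and integrality constraints are also covered. The functions $f$ and $c$ are accessible only through evaluations.

**Assumption 1** *The functions $f$ and $c$ are real and holomorphic on $\Delta$, where they satisfy $|f|\le1$ and $\|c\|\le1$.*

Such a problem is called *admissible*. Some a priori bound is indispensable. Without one, finitely many evaluations are always compatible with a problem that is feasible at any chosen unsampled point.

The unit polydisc is only a normalization. Functions that are analytic near a box extend to a product of ellipses. Each ellipse is mapped onto the unit disc by a conformal map that preserves real points. If the ellipses and a bound on them are known, this change of variables and a scaling give Assumption 1.

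Fix a stopping tolerance $\varepsilon\ge0$. The value $\varepsilon=0$ is allowed. Define

$$
\theta(x)=\operatorname{dist}(c(x),M),\qquad f^*_\varepsilon=\min\{f(x):x\in X,\ \theta(x)\le\varepsilon\},
$$

with $\min\emptyset=+\infty$. The optimal value of (P) is $f_0^*$. The *gap function* and the *margin* are

$$
v(x)=\max\{\theta(x),\ f(x)-f^*_\varepsilon,\ \varepsilon\},\qquad\delta=\min_{x\in X}v(x). \tag{1}
$$

Our main case is an infeasible problem with $\varepsilon=0$. Then $v=\theta$, and $\delta>0$ is the smallest violation. For a feasible problem, $\delta=\varepsilon$.

Let $H$ be the Hardy space of the series $h(z)=\sum_\alpha h_\alpha z^\alpha$ with $\|h\|_H^2=\sum_\alpha|h_\alpha|^2<\infty$. We have $\|h\|_H\le\sup_\Delta|h|$. At real points, the reproducing kernel of $H$ is

$$K(x,y)=\prod_{i=1}^n(1-x_iy_i)^{-1}.$$

For a finite set $S\subset X$, let $K_{SS}=(K(s,s'))_{s,s'\in S}$ and $K_S(x)=(K(s,x))_{s\in S}$. The interpolant of $h$ and the power function are

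$$
\hat h(x)=K_S(x)^\top K_{SS}^{-1}\,(h(s))_{s\in S},\qquad
P_S(x)=\big(K(x,x)-K_S(x)^\top K_{SS}^{-1}K_S(x)\big)^{1/2}.
$$

For $S=\emptyset$, we take $\hat h=0$ and $P_S(x)=K(x,x)^{1/2}$. The error $h-\hat h$ is the orthogonal projection of $h$ onto the functions that vanish on $S$, and

$$
P_S(x)=\max\{|h(x)|:\ \|h\|_H\le1,\ h=0\text{ on }S\}. \tag{2}
$$

In particular, $P_S$ decreases when $S$ grows. Applying (2) to the errors of $f$ and of $u^\top c$, for unit vectors $u\in\mathbb R^m$, we obtain

$$
|f-\hat f|\le P_S\quad\text{and}\quad\|c-\hat c\|\le P_S\quad\text{on }X. \tag{3}
$$

**Algorithm 1**

0. Choose $\varepsilon\ge0$. Set $S_0=\emptyset$ and $k=0$.
1. Form the interpolants $\hat f_k$, $\hat c_k$ and the power function $P_k$ associated with $S_k$.
2. Let $X_k=\{x\in X:\operatorname{dist}(\hat c_k(x),M)\le P_k(x)+\varepsilon\}$. If $X_k=\emptyset$, declare (P) infeasible and stop.
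3. Choose a global minimizer $x_k$ of $\hat f_k-P_k$ on $X_k$.
4. If $2P_k(x_k)\le\varepsilon$, return $x_k$ and stop.
5. Evaluate $f$ and $c$ at $x_k$. Set $S_{k+1}=S_k\cup\{x_k\}$, increase $k$ by one and go to Step 1.

The algorithm has a single phase. It uses no derivatives and evaluates only at points of $X$. Steps 1–4 need no evaluations, and we assume that they are carried out exactly.

The next lemma shows that the answers are correct. It also shows that the algorithm evaluates only where the uncertainty is at least a fixed fraction of the gap.

**Lemma 3.1** *Let Assumption 1 hold.*

(i) *If Algorithm 1 stops at Step 2, then (P) is infeasible.*

(ii) *If it stops at Step 4, then $\theta(x_k)\le2\varepsilon$ and $f(x_k)\le f_0^*+\varepsilon$.*

(iii) *If Step 5 is executed, then $x_k\notin S_k$ and $v(x_k)\le4P_k(x_k)$.*

*Proof* By (3), $X_k$ contains every $x\in X$ with $\theta(x)\le\varepsilon$. This proves (i). Since $\hat f_k-P_k\le f$, it also shows that the minimum value at Step 3 is at most $f^*_\varepsilon$. Using (3) again, we get

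$$
\theta(x_k)\le2P_k(x_k)+\varepsilon,\qquad f(x_k)\le f^*_\varepsilon+2P_k(x_k).
$$

If $2P_k(x_k)\le\varepsilon$, these inequalities give (ii), because $f^*_\varepsilon\le f^*_0$. Otherwise they give $v(x_k)\le4P_k(x_k)$. In that case $P_k(x_k)>0$, so $x_k\notin S_k$. □

## 4 Global Convergence Analysis

For a compact set $Y\subset X$ and $t\ge1$, define

$$
\kappa(Y,t)=t^n\operatorname{cap}(Y+e^{-t}\mathbb B).
$$

The *capacity profile* of (P) is

$$
\kappa(t)=\kappa(Y_t,t),\quad\text{where}\quad Y_t=\{x\in X:v(x)\le e^{-t}\}.
$$

By (F1), $\kappa(Y,t)=O(t^n)$, with a constant depending only on $n$. If $\delta>0$, then $\kappa(t)=0$ for $t>\ln(1/\delta)$.

We call a sequence $y_1,\dots,y_N$ of points of $X$ *$\eta$-independent* if $P_{\{y_1,\dots,y_{i-1}\}}(y_i)\ge\eta$ for all $i$. The following lemma shows that a set containing a long independent sequence has a neighborhood of large capacity.

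**Lemma 4.1** *There exist $t_1\ge2$ and $C_1>0$, depending only on $n$ and $X$, with the following property. If $t\ge t_1$ and a compact set $Y\subset X$ contains an $e^{-3t}$-independent sequence of length $N$, then $N\le C_1\kappa(Y,t)$.*

*Proof* Choose $a<b<1$ with $X\subset a\Delta$. There is $B\ge1$ such that each function in the unit ball of $H$ is bounded by $B$ and is $B$-Lipschitz on $b\Delta$. Put $\eta=e^{-3t}$. Choose $t_1$ so that $t\ge t_1$ implies

$$
2\sqrt n\,B\eta\le1\quad\text{and}\quad X+e^{-t}\mathbb B\subset a\Delta .
$$

In particular, $\eta\le1/2$. We may assume that $N\ge1$.

We first extract a subset in which each point is independent of all the others. For a subset $T$ of the sequence, let $V(T)=(\det K_{TT})^{1/2}$, with $V(\emptyset)=1$. The Schur complement formula gives $V(T\cup\{x\})=V(T)P_T(x)$ for $x\notin T$. Hence $V(T)\le B^{|T|}\le\eta^{-|T|}$, while the whole sequence has $V\ge\eta^N$.

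Choose $T$ to maximize $V(T)\eta^{-2|T|}$. Comparison with the whole sequence gives $\eta^{-3|T|}\ge\eta^{-N}$, that is,

$$|T|\ge N/3. \tag{4}$$

Comparison with $T\setminus\{x\}$ gives $P_{T\setminus\{x\}}(x)\ge\eta^2$ for each $x\in T$. By (2), there is $h_x\in H$ such that

$$
h_x(x)=\eta^3,\qquad h_x=0\text{ on }T\setminus\{x\},\qquad\|h_x\|_H\le\eta .
$$

On $b\Delta$, the modulus and the Lipschitz constant of $h_x$ are at most $1/(2\sqrt n)$. Distinct points of $T$ are therefore at least $2\eta^3$ apart. It follows that the balls $B_x=x+\eta^4\mathbb B$, $x\in T$, are disjoint. They lie in $Y+e^{-t}\mathbb B$.

We next construct a psh function whose Monge–Ampère measure charges each of these balls. For $z\in b\Delta$, let

$$U(z)=\max_{y\in T}|h_y(z)|\,\|z-y\|.$$

The function $\ln U$ is psh. Since $\|z-y\|\le2\sqrt n$, we have $U\le1$. Fix $x\in T$. For $y\ne x$, we have $|h_y(z)|\le\|z-x\|/(2\sqrt n)$, because $h_y(x)=0$. Together with $|h_x|\le1$, this gives

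$$U(z)\le\|z-x\|\quad\text{on }b\Delta. \tag{5}$$

On the boundary of $B_x$, the term $y=x$ gives

$$U(z)\ge(\eta^3-\eta^4/2)\,\eta^4>\eta^8. \tag{6}$$

For $z\in B_x$, put

$$w_x(z)=6\ln\eta+\tfrac12\max\{\ln\|z-x\|,\ 14\ln\eta\}.$$

This function takes its values in $[13\ln\eta,\,8\ln\eta]$. Define $w$ on $b\Delta$ by

$$
w=\max\{\ln U,\,w_x\}\ \text{ on each }B_x,\qquad w=\max\{\ln U,\,13\ln\eta\}\ \text{ elsewhere}.
$$

By (6), $w=\ln U$ near the boundary of each $B_x$, so $w$ is psh. It satisfies $-39t\le w\le0$. If $\|z-x\|<\eta^{12}$, then (5) gives $\ln U(z)\le w_x(z)$, and thus $w(z)=w_x(z)$. The measure $(dd^cw_x)^n$ has mass $2^{-n}$ on the sphere of radius $\eta^{14}$ around $x$. Therefore

$$
\int_{Y+e^{-t}\mathbb B}(dd^cw)^n\ge2^{-n}|T|. \tag{7}
$$

It remains to pass from $b\Delta$ to $2\Delta$. The convex function

$$\psi(z)=2\,\frac{\|z\|_\infty-a}{b-a}-1$$

is less than $-1$ on $a\Delta$ and equals $1$ on the boundary of $b\Delta$. Let $\tilde w=\max\{w/(39t),\psi\}$ on $b\Delta$, and $\tilde w=\psi$ on the rest of $2\Delta$. Then $\tilde w$ is psh and equals $w/(39t)$ on $a\Delta$. Its values lie in $[-1,R-1]$, where $R=4/(b-a)$. We may thus use $(\tilde w+1)/R-1$ in the definition of the capacity. By (7),

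$$\operatorname{cap}(Y+e^{-t}\mathbb B)\ge|T|/(78Rt)^n.$$

In view of (4), the lemma holds with $C_1=3(78R)^n$. □

We can now bound the number of evaluations.

**Theorem 4.1** *Let Assumption 1 hold. There is a constant $C$, depending only on $n$ and $X$, such that for every $\tau>0$ the number of evaluated iterates with $v(x_k)\ge e^{-\tau}$ is at most*

$$
C\Big(1+\sum_{j\ge0,\ 2^j\le\tau}\kappa(2^j)\Big).
$$

*In particular, the following assertions hold.*

(i) *If $\delta>0$, then Algorithm 1 stops, and its number of evaluations satisfies*

$$N_1\le C\Big(1+\sum_{j\ge0}\kappa(2^j)\Big). \tag{8}$$

(ii) *If Algorithm 1 does not stop, then $\varepsilon=0$, the problem is feasible, and every limit point of $\{x_k\}$ is a global minimizer.*

*Proof* We may assume that $t_1$ is a power of two. Let $t=2^j\ge t_1$, and consider the evaluated iterates with

$$e^{-2t}<v(x_k)\le e^{-t}.$$

They belong to $Y_t$. By Lemma 3.1-(iii), they satisfy $P_k(x_k)\ge e^{-2t}/4\ge e^{-3t}$. Removing points from $S_k$ can only increase the power function, so these iterates form an $e^{-3t}$-independent sequence. By Lemma 4.1, their number is at most $C_1\kappa(t)$.

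In the same way, the evaluated iterates with $v(x_k)>e^{-t_1}$ are $e^{-3t_1}$-independent. Their number is at most the constant $C_1\kappa(X,t_1)$.

An evaluated iterate with $v(x_k)\ge e^{-\tau}$ belongs either to this last class or to a class with $2^j\le\tau$. Summing over the classes proves the estimate. Assertion (i) follows by taking $\tau$ large.

If the algorithm does not stop, the estimate shows that $v(x_k)\to0$. Every limit point is then a zero of $v$, which gives (ii). □

**Remark 4.1** The proof uses only Lemma 3.1-(iii). For an infeasible problem with $\varepsilon=0$, this property holds for *every* choice of $x_k\in X_k$. The point may thus be supplied by a local solver applied to the model, and a global computation is needed only when that solver finds no point of $X_k$.

## 5 Optimality Analysis

We now compare Algorithm 1 with all other methods. An *algorithm of order $r$* is a deterministic procedure that chooses points of $\Delta$ adaptively. At each of them it receives the values of $f$ and $c$ and their derivatives up to order $r$. This counts as one evaluation. Complex points are allowed, and other computations are free.

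The algorithm is *$\varepsilon$-sound* if, whenever it stops on an admissible problem, it either correctly declares infeasibility or returns $\bar x\in X$ such that

$$\theta(\bar x)\le\varepsilon\quad\text{and}\quad f(\bar x)\le f_0^*+\varepsilon .$$

A sound algorithm need not stop on all problems, and it may be designed for one particular problem. By Lemma 3.1, Algorithm 1 is $2\varepsilon$-sound. The factor two plays no role in our main case $\varepsilon=0$.

To perturb a problem within the admissible class, we need some room in the a priori bound.

**Assumption 2** *The problem is admissible, with $|f|\le1/2$ and $\|c\|\le1/2$ on $\Delta$.*

The next lemma is a converse of Lemma 4.1. It shows that a small number of evaluations, wherever they are made, cannot control a holomorphic function on a set of large capacity.

**Lemma 5.1** *There exists $t_0\ge4$, depending only on $n$, with the following property. Let $t\ge t_0$, let $r\ge0$ be an integer, let $Y\subset X$ be compact, and let $S\subset\Delta$ be finite and nonempty. If*

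$$\kappa(Y,t)>2(4n+4r)^n|S|,$$

*then there exist $x\in Y$ and a real holomorphic function $h$ on $\Delta$, which is $r$-flat on $S$, such that $|h|\le1$ and $|h(x)|\ge e^{-t/2}$.*

*Proof* Let $S'$ consist of the points of $S$ and their conjugates, and put $\varphi=(n+r)G_{S'}$. Lemma 2.1 with $\tau=t/(4n+4r)$ gives

$$
\operatorname{cap}(\{\varphi<-t/4\})\le\frac{2(4n+4r)^n|S|}{t^n}<\operatorname{cap}(Y+e^{-t}\mathbb B).
$$

Hence there are $x\in Y$ and $z\in x+e^{-t}\mathbb B$ with $\varphi(z)\ge-t/4$. By (F4), there is a holomorphic function $g$ on $2\Delta$ such that

$$
g(z)\ge e^{-t/4},\qquad\int_{2\Delta}|g|^2e^{-2\varphi}\le C_n.
$$

Suppose that $g$ vanishes to order exactly $q\ge0$ at $s\in S'$. For small $\rho$, the mean of $|g|^2$ on the sphere of radius $\rho$ around $s$ is at least a constant times $\rho^{2q}$. By (F3), $e^{-2\varphi}$ is at least a constant times $\rho^{-2n-2r}$ on this sphere. So $\rho^{2q-2r-1}$ is integrable at zero, which forces $q>r$. Thus $g$ is $r$-flat on $S'$.

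Since $\varphi\le0$, we have $\int_{2\Delta}|g|^2\le C_n$. The mean value and Cauchy inequalities give a constant $A$, depending only on $n$, such that $g$ is bounded by $A$ and is $A$-Lipschitz on $\frac32\Delta$. It follows that $|g(x)|\ge e^{-t/4}-Ae^{-t}$.

Let $g^\sharp(\zeta)=\overline{g(\bar\zeta)}$. The two functions $(g+g^\sharp)/(2A)$ and $(g-g^\sharp)/(2iA)$ are real, bounded by one on $\Delta$, and $r$-flat on $S'$. At $x$, one of them has modulus at least $(e^{-t/4}-Ae^{-t})/(2A)$. This number exceeds $e^{-t/2}$ when $t_0$ is large enough. □

**Theorem 5.1** *Let Assumption 2 hold. If an $\varepsilon$-sound algorithm of order $r$ stops on (P) after $N$ evaluations, then*

$$
N+1\ \ge\ \frac{1}{2(4n+4r)^n}\ \sup_{t\ge t_0}\kappa(t). \tag{9}
$$

*Proof* Let $S$ consist of the evaluation points and the returned point $\bar x$. If the algorithm declares infeasibility, let $\bar x$ be any point of $X$. Then $1\le|S|\le N+1$.

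Suppose that (9) fails. For some $t\ge t_0$, Lemma 5.1 applies to $Y_t$ and gives a point $x\in Y_t$ and a function $h$. The function $u=h/h(x)$ is real and $r$-flat on $S$, with $u(x)=1$ and $|u|\le e^{t/2}$. Let $y$ be a point of $M$ nearest to $c(x)$, so that $\|y-c(x)\|\le e^{-t}$. Define

$$
\tilde f=f-3e^{-t}u,\qquad\tilde c=c+(y-c(x))\,u .
$$

Both perturbations are bounded by $3e^{-t/2}\le1/2$, so the new problem is admissible. The algorithm receives the same information on both problems and gives the same answer.

The point $x$ is feasible for the new problem. The answer is therefore not a declaration of infeasibility, and the algorithm returns $\bar x$. Soundness on (P) gives $\theta(\bar x)\le\varepsilon$, and hence $f^*_\varepsilon\le f(\bar x)=\tilde f(\bar x)$. Since $v(x)\le e^{-t}$, definition (1) gives $f(x)\le f^*_\varepsilon+e^{-t}$ and $\varepsilon\le e^{-t}$. Thus

$$
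\tilde f(x)\le f^*_\varepsilon-2e^{-t}<\tilde f(\bar x)-\varepsilon .
$$

This contradicts soundness on the new problem. □

The two bounds combine into our main result.

**Theorem 5.2** *Let Assumption 2 hold and let $\delta>0$. If some $\varepsilon$-sound algorithm of order $r$ stops on (P) after $N$ evaluations, then Algorithm 1 stops after*

$$N_1\le C\,(N+1)\,\ell(\delta)$$

*evaluations, where $C$ depends only on $n$, $X$ and $r$. In particular, with $\varepsilon=0$, Algorithm 1 proves the infeasibility of every infeasible problem satisfying Assumption 2 within this bound.*

*Proof* For $t\ge t_0$, Theorem 5.1 bounds $\kappa(t)$ by a constant times $N+1$. For $1\le t\le t_0$, $\kappa(t)$ is bounded by a constant. The nonzero terms of the sum in (8) satisfy $2^j\le\ln(1/\delta)$, so there are at most $2\ell(\delta)$ of them. The last assertion follows from Lemma 3.1-(ii), which excludes a stop at Step 4. □

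We end this section by showing that no algorithm can improve the order of the factor $\ell(\delta)$, even on well-conditioned problems.

Let $X=[-\frac12,\frac12]^n$, $M=\{0\}\subset\mathbb R^{n+1}$, $f=0$ and $\varepsilon=0$. Let $\mathcal G$ be the set of real polynomials $g$ of one variable with $|g(\zeta)-\zeta|\le2^{-7}$ for $|\zeta|\le2$. For $g\in\mathcal G$ and $\delta\in\,]0,\frac14]$, consider

$$
c(x)=(\lambda g(x_1),\lambda x_2,\dots,\lambda x_n,\ \delta),\qquad\lambda=\frac1{8\sqrt n}, \tag{10}
$$

where the subscripts denote coordinates. Assumption 2 holds. By Cauchy's inequality, $|g'-1|\le2^{-7}$ on the unit disc, and $g$ has a unique zero $\xi$ in $[-\frac12,\frac12]$. The margin is $\delta$, and it is attained at $x^*=(\xi,0,\dots,0)$.

**Theorem 5.3** *For the problems (10), the following assertions hold.*

(i) *There is $N_0$, depending only on $n$, such that each of them is proved infeasible by some $0$-sound algorithm of order zero with at most $N_0$ evaluations.*

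(ii) *Let $b=16(r+1)$. For every $0$-sound algorithm of order $r$ and every $\delta\in\,]0,\frac14]$, there is $g\in\mathcal G$ for which the algorithm does not stop within $\log_b\log_2(1/\delta)-1$ evaluations.*

*Proof* There is a finite set $S\subset X$ such that each $h$ in the unit ball of $H$ that vanishes on $S$ satisfies $\|\nabla h\|\le\lambda/8$ on $X$. Otherwise, taking longer and longer initial parts of a dense sequence of $X$ and applying Montel's theorem, we would obtain a nonzero holomorphic function vanishing on $X$. This is impossible, since $X$ has nonempty interior in $\mathbb R^n$.

Evaluate at the points of $S_0=S\cup\{x^*\}$, and run Algorithm 1 from this set. Lemma 3.1 still applies, so this algorithm is $0$-sound. On problem (10), for all $x\in X$,

$$P_0(x)\le\lambda\|x-x^*\|/8\le\|c(x)\|/4 .$$

Hence $\|\hat c_0(x)\|\ge\frac34\|c(x)\|>P_0(x)$, and $X_0$ is empty. This proves (i).

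To prove (ii), let $\beta_k=2^{-b^k}$, and let $\zeta_k$ be the first coordinate of the $k$th evaluation point, for $k\ge1$. We start from $g(\zeta)=\zeta$. We modify $g$ during the run, without changing earlier answers, so that $|g(\zeta_i)|\ge\beta_i$ for all past evaluations $i$.

Suppose that this has been done for $i<k$. The real polynomial

$$
Q_k(\zeta)=\prod_{i<k}\Big(\frac{(\zeta-\zeta_i)(\zeta-\bar\zeta_i)}9\Big)^{r+1}
$$

is $r$-flat at $\zeta_1,\dots,\zeta_{k-1}$ and is bounded by one for $|\zeta|\le2$. Let $|\zeta|<1$ and $|g(\zeta)|<\beta_k$. Since $g$ is real and $2$-Lipschitz on the unit disc, $\zeta$ is at distance at least $\beta_i/4$ from $\zeta_i$ and from $\bar\zeta_i$, for all $i<k$. Using $\beta_i/12\ge\beta_i^2$ and $\sum_{i<k}b^i\le2b^{k-1}$, we obtain

$$
|Q_k(\zeta)|\ge\prod_{i<k}\beta_i^{4(r+1)}\ge\beta_k^{1/2}. \tag{11}
$$

If $|g(\zeta_k)|\ge\beta_k$, we keep $g$. Otherwise, (11) shows that one of the two polynomials $g\pm\beta_k^{1/2}Q_k$ has modulus at least $\beta_k$ at $\zeta_k$, and we replace $g$ by it before answering. We remain in $\mathcal G$, because $\sum_k\beta_k^{1/2}\le2^{-7}$.

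Suppose that the algorithm stops after $N$ evaluations, with $b^{N+1}\le\log_2(1/\delta)$. It must declare infeasibility. Applying (11) at the zero $\xi$ of the final polynomial $g$, we get $|Q_{N+1}(\xi)|\ge\beta_{N+1}^{1/2}\ge\delta^{1/2}$. Replace the last component of (10) by

$$\delta\big(1-Q_{N+1}(x_1)/Q_{N+1}(\xi)\big).$$

The change is at most $\delta^{1/2}\le1/2$ and does not affect any answer. The new problem is admissible and feasible at $x^*$, which contradicts soundness. □

## 6 Asymptotic Analysis

We now return to the question of [3] and ask when detection remains rapid as the margin tends to zero. The first result is a sufficient condition with explicit dependence on all its parameters.

**Theorem 6.1** *Let Assumption 1 hold and let $\delta>0$. Suppose that there are a set $Z\subset X$ of $q\ge1$ points and numbers $p\ge1$ and $\gamma\in\,]0,1]$ such that*

$$v(x)\ge(\gamma\operatorname{dist}(x,Z))^p\quad\text{for all }x\in X.$$

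*Then, with $C$ depending only on $n$ and $X$,*

$$N_1\le C\,p^n\big(\ln^n(2/\gamma)+q\,\ell(\delta)\big).$$

*Proof* The set $Y_t+e^{-t}\mathbb B$ is covered by $q$ balls of radius $(2/\gamma)e^{-t/p}$ centered in $Z$. For $t\ge t^*:=2p\ln(2/\gamma)$, this radius is at most $e^{-t/(2p)}$, and (F1) gives $\kappa(t)\le q(2p)^n$. At most $2\ell(\delta)$ such terms of (8) are nonzero. The terms with $2^j<t^*$ have a sum of order at most $(t^*)^n$, because $\kappa(t)=O(t^n)$. □

The algorithm does not need to know $Z$, $p$ or $\gamma$. The condition allows degeneracy of any finite order. For example, the constraint $(x_1^2+\dots+x_n^2+s)/(4n)=0$, with $s\in\,]0,1]$ and $0\in X$, satisfies it with $Z=\{0\}$, $p=2$ and a constant $\gamma$ independent of $s$. The Hessian of the squared violation at the origin nevertheless tends to zero with $s$.

To treat nonisolated nearly feasible points, we use two results on subanalytic sets [21]. The uniformization theorem states that a compact subanalytic set of dimension $d$ is the image of a compact analytic manifold of dimension $d$ under an analytic map. The Łojasiewicz inequality concerns two continuous subanalytic functions $g$ and $h$ on a compact set. If $h$ vanishes wherever $g$ does, then $|h|\le C|g|^\beta$ for some $C>0$ and $\beta\in\,]0,1]$.

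In the rest of this section, constants may depend on the set, problem or family under consideration.

**Lemma 6.1** *Let $Z\subset X$ be a nonempty compact subanalytic set of dimension $d$. Then $\kappa(Z,t)=\Theta(t^d)$ as $t\to\infty$.*

*Proof* If $d=0$, then $Z$ is finite. The upper bound follows from (F1), and the lower bound from Lemma 4.1 applied to a single point.

Let $d\ge1$. By uniformization, $Z$ is a finite union of sets $\phi([-1,1]^d)$, where each $\phi$ is analytic near the cube. Each $\phi$ extends to a product of thin Bernstein ellipses, which it maps into $\Delta$. Let $S$ be the union of the images of the tensor Chebyshev grid with $L^d$ nodes.

Suppose that $h$ is holomorphic on $\Delta$, bounded by one, and zero on $S$. The Chebyshev interpolant of each $h\circ\phi$ is then zero. The geometric error bound for Chebyshev interpolation [22, Theorem 8.2], applied in each variable, gives $|h|\le Ce^{-L/C}$ on $Z$, with $C$ independent of $h$ and $L$. For a suitable $L=O(t)$, this is less than $e^{-t/2}$. Lemma 5.1 with $r=0$ now forces $\kappa(Z,t)\le2(4n)^n|S|=O(t^d)$.

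Conversely, $Z$ contains a $d$-dimensional analytic manifold. Its projection onto some $d$ coordinates therefore contains a cube, of side $\sigma$ say. Take an equispaced grid with $(L+1)^d$ nodes in this cube, and choose one point of $Z$ above each node.

The denominators of the univariate Lagrange polynomials have modulus

$$(\sigma/L)^L\,i!\,(L-i)!\ \ge\ (\sigma/(2e))^L,\qquad 0\le i\le L.$$

Hence the tensor Lagrange polynomials are bounded on $\Delta$ by $(4e/\sigma)^{dL}$. By (2), the chosen points are $e^{-3t}$-independent for some $L=\Theta(t)$. Lemma 4.1 gives $\kappa(Z,t)=\Omega(t^d)$. □

The last theorem shows that a single integer governs the asymptotic cost.

**Theorem 6.2** *Let $X$ be subanalytic and let $M$ be semialgebraic. Consider either of the following situations.*

(a) *The constraints $c_s(x)$ are analytic in $(x,s)$ near $X\times[0,1]$, and each problem of the family satisfies Assumption 2. The problems with $s>0$ are infeasible, and the problem with $s=0$ has a nonempty feasible set $Z$. We take $\varepsilon=0$ and let $s\downarrow0$.*

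(b) *A fixed feasible problem satisfies Assumption 2, and $Z$ is its set of global minimizers. We let $\varepsilon\downarrow0$, so that $\delta=\varepsilon$.*

*In both situations $\delta\to0$. With $d=\dim Z$, the following assertions hold.*

(i) *If $d=0$, then Algorithm 1 makes $O(\log\log(1/\delta))$ evaluations.*

(ii) *If $d\ge1$, then Algorithm 1 makes $\Theta(\log^d(1/\delta))$ evaluations, and every $\varepsilon$-sound algorithm of fixed order needs $\Omega(\log^d(1/\delta))$ evaluations.*

*Proof* We first show that there are $C>0$ and $\alpha\in\,]0,1]$ such that, for all small $\delta$,

$$
\operatorname{dist}(x,Z)\le Cv(x)^\alpha\ \text{ on }X,\qquad v\le C\delta^\alpha\ \text{ on }Z. \tag{12}
$$

In situation (a), we have $v=\theta_s:=\operatorname{dist}(c_s,M)$ and $|\theta_s-\theta_0|\le Cs$. The margin is a continuous subanalytic function of $s\in[0,1]$ that vanishes only at zero. The Łojasiewicz inequality gives $s\le C\delta^\beta$ and $\operatorname{dist}(\cdot,Z)\le C\theta_0^\beta$. Since $v$ is bounded and $\delta\le v$, we have $\theta_0\le v+Cs\le Cv^\beta$. On $Z$, we have $v\le Cs\le C\delta^\beta$. Thus (12) holds with $\alpha=\beta^2$.

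In situation (b), the function $v_0=\max\{\theta,f-f_0^*\}$ vanishes exactly on $Z$, and $v_0\le v$. The Łojasiewicz inequality gives $\operatorname{dist}(\cdot,Z)\le Cv_0^\alpha$, and hence the first part of (12). A point at which $f^*_\varepsilon$ is attained has $v_0\le\varepsilon$, so it lies within $C\varepsilon^\alpha$ of $Z$. Since $f$ is Lipschitz on $X$, we get $f^*_0-f^*_\varepsilon\le C\varepsilon^\alpha$. This proves the second part.

By the first part of (12), $Y_t+e^{-t}\mathbb B\subset Z+e^{-\alpha t/2}\mathbb B$ for all $t$ above a fixed threshold. Lemma 6.1 then gives $\kappa(t)=O(t^d)$, uniformly in $\delta$. Summing over $2^j\le\ln(1/\delta)$ in (8) proves both upper bounds.

For the lower bound, take $t=(\alpha/2)\ln(1/\delta)$. By the second part of (12), $Z\subset Y_t$ for small $\delta$. Hence $\kappa(t)\ge\kappa(Z,t)=\Omega(\log^d(1/\delta))$, and Theorem 5.1 applies. The same bound with $2\varepsilon$ in place of $\varepsilon$ applies to Algorithm 1. □

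Thus, along an analytic one-parameter family as in (a), infeasibility can be proved at doubly logarithmic cost if and only if the limiting feasible set is finite.

The infeasible test problems of [3] are obtained by adding the constraint $c_1^2+1=0$ to a system $c=0$. Take such a system that is analytic and feasible in a box, replace the constant $1$ by $s$, and normalize as in Sect. 3. The resulting family is of type (a), with $\delta$ proportional to $s$, and $Z$ is the original feasible set. If $Z$ has dimension $d\ge1$, a black-box proof of infeasibility costs $\Theta(\log^d(1/s))$ evaluations.

## 7 Conclusions

For analytic black-box problems with a known bound, the cost of proving infeasibility is governed by the capacities of the sets of nearly feasible points. Once these are taken into account, the margin contributes at most a doubly logarithmic factor. A one-phase method with no feasibility tolerance comes within this factor of every sound deterministic algorithm of bounded order, on each problem satisfying Assumption 2. No method achieves a smaller order.

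The results count exact evaluations and do not bound running time. The subproblems of Algorithm 1 are nonconvex, its kernel matrices become ill-conditioned, and our constants grow rapidly with $n$. We have not tested it numerically. The lower bounds do not apply to methods that inspect formulas for the constraints, or to methods that only seek a stationary point of the violation, as in [1–4].

Two questions remain open. The first is whether the bound (8) can be kept with local models and inexpensive subproblems. The second is whether the size of the shortest proof of infeasibility, which lies between (9) and (8), has a geometric expression that is exact up to a constant factor.
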